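\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dir}{\operatorname{dir}}

\begin{document}
\title{Safe Reference Tracking through Lower-Dimensional Gates: a Transversality Approach for Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a reference governor for stable, disturbance-free, discrete-time linear systems whose output must stay in a finite union of polytopes. A recent theorem of Castroviejo-Fernandez and Kolmanovsky gives safety and finite-time convergence when the polytopes are full-dimensional and meet on facets that the steady outputs cross. We show that it is enough for the intersections along one path of polytopes to be transversal to the subspace of steady outputs. The polytopes may overlap, be flat, or touch on lower-dimensional faces, and nothing is assumed about controllability or zeros. The initial command must be safe to hold, and both it and the target must be strictly admissible. We also bound the convergence time. For position constraints combined with dynamic constraints that have a steady-state margin, the bound does not depend on the width of the passages. Two converse results, one for pairs of polytopes and one for collections in general position, show that the condition is sharp.
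\end{abstract}

\section{Introduction}
A reference governor (RG) enforces constraints on a pre-stabilized system by editing the command that the system receives \cite{survey}. Most RGs only apply commands that would be safe if held forever. That is, they keep the command and the state in the maximal output admissible set (MOAS) \cite{GT}. When the constraint set is a union of polytopes, the output must also be led through their intersections, called \emph{gates}. One then needs to know which gates can be crossed.

Castroviejo-Fernandez and Kolmanovsky \cite{CK} treat full-dimensional polytopes that meet only on facets. They assume that the steady outputs pass through the interior of each polytope and the relative interior of each gate. They cover each gate by a convex set, the weak extension, and prove safety and finite-time convergence for an RG that moves from one MOAS to the next \cite[Theorems 2 and 3]{CK}. They give no bound on the convergence time, and they leave open how to avoid passing through each MOAS \cite[Remark 2]{CK}.

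In this work the facet condition is replaced by \emph{transversality}: every small translate of the subspace of steady outputs should meet the gate. As in \cite{CK}, the system is stable, known and free of disturbances, and the condition involves it only through its static gain $H$. Our results are the following.
\begin{itemize}
\item We give an RG that is safe and converges in finite time along any path of transversal gates, provided that the initial command is safe to hold and that it and the target are strictly admissible (Theorem~\ref{thm:main}). Polytopes and gates may have any codimension up to $\operatorname{rank}H$, whereas \cite{CK} requires codimensions zero and one. All cases of \cite{CK} are covered (Proposition~\ref{prop:cover}). The initial pair need only lie in the MOAS of the union, and the convergence time is bounded.
\item The condition cannot be weakened for two bounded polytopes with the initial and final steady outputs in their respective interiors. If $H$ is not onto and the gate is not transversal, some stable first-order system with gain $H$ cannot make the transfer under any input (Theorem~\ref{thm:pair}).
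\item For bounded collections in general position and any given stable system, the condition holds exactly when a transfer from rest between strictly admissible commands is possible under every limit on the command rate (Theorem~\ref{thm:generic}).
\item For position constraints combined with dynamic constraints that have a steady-state margin, any path in the closed free space can be used. The time bound is independent of the widths of the passages (Corollary~\ref{cor:geo}). In an example with a passage of half-width $w$, every RG that stays in the MOAS needs at least $3/w$ steps (Proposition~\ref{prop:slow}).
\end{itemize}

Several earlier schemes handle non-convex constraints. These include linked invariant sets \cite{Blanchini,Danielson}, a scalar RG for overlapping polyhedra \cite{Romagnoli}, and the path feasibility governor \cite{PathFG}. Like \cite{CK} and the small-step argument of constrained controllability \cite{LTZ}, they move through equilibria in the interior of the constraint set. In our setting such a path need not exist. Planners such as \cite{Marcucci} allow regions that merely touch, but they design a position curve rather than an input for a general linear system.

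Our construction borrows three ideas. They are stable inversion \cite{Devasia}, non-negative filters with prescribed zeros, as in input shaping \cite{Singer}, and governors that certify a command sequence instead of a constant command \cite{GO}. It is also known that freedom in timing helps non-minimum-phase systems to follow a path \cite{Aguiar}. The new step is to combine the different partial inverses that different gates require, exactly and whatever the zeros, through one scalar polynomial.

The rest of this section fixes notation. Section~\ref{sec:scheme} states the assumptions and describes the governor. Section~\ref{sec:analysis} proves the guarantees and their converses, and Section~\ref{sec:example} treats the example.

\subsection{Notation}
The Euclidean norm and its induced matrix norm are $\|\cdot\|$, the closed unit ball is $\mathcal B$, and $\oplus$ is the Minkowski sum. Intervals of time instants contain integers only. Sequences are indexed by $\Z$, with $\|u\|_\infty=\sup_k\|u_k\|$. The sequence $\one_Wu$ equals $u$ on $W\subseteq\Z$ and zero elsewhere. We write $(qu)_k=u_{k-1}$ and $\Delta=1-q$.

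A rational matrix $F(q)$ with no pole on the unit circle has a Laurent expansion $\sum_tF_tq^t$ there, with $|F|_1\triangleq\sum_t\|F_t\|<\infty$. It acts on bounded sequences by convolution, and $\|Fu\|_\infty\le|F|_1\|u\|_\infty$. Products of such matrices act by composition.

\subsection{Polytopes}
As in \cite{CK}, a polytope is a finite intersection of closed half-spaces. Its interior, $\inte\mathcal P$, may be empty. Its relative interior is $\ri\mathcal P$, and $\dir\mathcal P$ is the linear subspace parallel to its affine hull. For convex sets, $\ri(\mathcal P\oplus\mathcal Q)=\ri\mathcal P\oplus\ri\mathcal Q$ \cite[Corollary 6.6.2]{Rock}. The cube of half-width $\eta$ about $y\in\R^n$ is $\{y\}\oplus[-\eta,\eta]^n$.

\section{Reference governor for unions of polytopes}\label{sec:scheme}
\subsection{Discrete-time linear systems and facet gates}
Consider the system
\begin{equation}\label{eq:sys}
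x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,
\end{equation}
with state $x_k\in\R^{n_x}$, command $v_k\in\R^{n_v}$ and output $y_k\in\R^{n_y}$, under the constraint
\begin{equation}\label{eq:cstr}
y_k\in\Y\quad\text{for all }k\ge0.
\end{equation}
\begin{ass}\label{ass:sys}
$A$ is Schur, and $\Y=\bigcup_{i=1}^{n_\Y}\Y_i$, where each $\Y_i$ is a polytope.
\end{ass}
The transfer matrix, the static gain and the subspace of steady outputs are
\[
G(q)=D+qC(I-qA)^{-1}B,\quad H=G(1),\quad \E=H\R^{n_v}.
\]
A command $v$ is \emph{strictly admissible} if $Hv\in\inte\Y$. The MOAS $\mathcal O(\Y)$ consists of the pairs $(v,x)$ for which \eqref{eq:cstr} holds when $x_0=x$ and $v_k\equiv v$. Throughout, $v^0$ is the initial command, $\bar x=(I-A)^{-1}Bv^0$ is its equilibrium state, and $r$ is the target.

In addition to Assumption~\ref{ass:sys} and observability of $(C,A)$, the following is required in \cite{CK}.
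\begin{itemize}
\item[(F)] The intersection graph of the polytopes is connected, and $\E$ meets the interior of each $\Y_i$. Each non-empty gate $\Y_i\cap\Y_j$, $i\ne j$, has dimension $n_y-1$, lies in a facet of $\Y_i$, and has a point of $\E$ in its relative interior.
\end{itemize}
The guarantees of \cite{CK} concern a strictly admissible $r$ and a pair $(v^0,x_0)\in\mathcal O(\Y_l)$ with $Hv^0\in\inte\Y_l$, for a single index $l$.

\subsection{Transversal gates}
\begin{Def}
A polytope $\mathcal P\subseteq\R^{n_y}$ is \textbf{transversal} if $0\in\inte(\mathcal P\oplus\E)$.
\end{Def}
For instance, let $y$ consist of a position and a velocity, and let $\E$ be the subspace of zero velocity. Take two boxes in position space that share only a vertex, each with a symmetric, positive bound on the velocity components. Their gate is transversal. In contrast, the triangles $|y_{(2)}|\le -y_{(1)}\le1$ and $|y_{(2)}|\le y_{(1)}\le1$ in the phase plane have a gate that meets $\E$ but is not transversal.

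\begin{Def}
A \textbf{transversal index path} from $v^0$ to $r$ is a sequence $l_1,\dots,l_{n_l}$ such that $Hv^0\in\Y_{l_1}$, $Hr\in\Y_{l_{n_l}}$, and all the sets $\Y_{l_i}$ and $\Y_{l_i}\cap\Y_{l_{i+1}}$ are transversal.
\end{Def}
\begin{ass}\label{ass:path}
The commands $v^0$ and $r$ are strictly admissible and are joined by a transversal index path. Moreover, $(v^0,x_0)\in\mathcal O(\Y)$.
\end{ass}
No condition is placed on polytopes or gates off the path.

A \emph{complement} is a subspace $L$ with $L\cap\E=\{0\}$ and $L\oplus\E=\R^{n_y}$. Let $\Pi_L$ be the projection onto $\E$ along $L$. Let $T_L=H^\dagger\Pi_L$, where $H^\dagger$ is the pseudoinverse, so that $HT_L=\Pi_L$. A \emph{slice} of radius $\eta>0$ is a set $\{Hv\}\oplus(L\cap\eta\mathcal B)$, where $L$ is a complement.

\begin{Def}\label{def:corridor}
A \textbf{corridor} with margin $\eta>0$ consists of commands $r_0=v^0,r_1,\dots,r_m=r$ with $m\ge1$, complements $L_0,\dots,L_m$, and polytopes $\mathcal C_0,\dots,\mathcal C_{m+1}\subseteq\Y$ with two properties. First, $\mathcal C_0$ and $\mathcal C_{m+1}$ are the cubes of half-width $\eta$ about $Hv^0$ and $Hr$. Second, for $i=0,\dots,m$,
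\begin{equation}\label{eq:slice}
S_i\triangleq\{Hr_i\}\oplus(L_i\cap\eta\mathcal B)\subseteq\mathcal C_i\cap\mathcal C_{i+1}.
\end{equation}
Its \textbf{length} is $\Lambda=\sum_{i=1}^m\|r_i-r_{i-1}\|$. We write $\mathcal L$ for the set of distinct subspaces among $L_0,\dots,L_m$.
\end{Def}
Except at its two ends, a corridor needs no room in the directions of $\E$.

\subsection{Reference governor for transversal gates}\label{sec:RG}
The governor moves the output along the polygon $Hr_0,\dots,Hr_m$. Motion causes a tracking error, which in general cannot be removed. We choose the command so that near $Hr_i$ the error lies exactly in $L_i$, where there is room for it.

\subsubsection{Path generation}
A transversal index path is found by graph search, using the test of Lemma~\ref{lem:trans}(b). Proposition~\ref{prop:corridor} turns it into a corridor.

\subsubsection{Filter generation}
Lemma~\ref{lem:filters} constructs real scalar polynomials $d_0,d_1$ and matrix polynomials $U_L,E_L$, for $L\in\mathcal L$, with the following properties. Here $d=d_0d_1$.
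\begin{itemize}
\item[(P1)] $d_0(1)=d_1(1)=1$, $d_0$ has no root on the unit circle, and $d_1$ has non-negative coefficients.
\item[(P2)] $U_L(1)=I$, the coefficients of $E_L$ have their columns in $L$, and
\begin{equation}\label{eq:key}
GU_L=dH+(1-q)E_L.
\end{equation}
\end{itemize}
Let the integer $\nu\ge1$ bound the degrees of $d$ and of all $U_L,E_L$. Define
\begin{align*}
\Phi&=\frac{1-d_0}{(1-q)d_0},\qquad \mu=1+|\Phi|_1,\\
\kappa_0&=\max_{L\in\mathcal L}\big(3\mu|E_L|_1+\mu\|H\||d|_1+\|\Pi_L\|+\|I-\Pi_L\|\big).
\end{align*}
By (P1), $\Phi$ has no pole on the unit circle. All these objects depend only on the system and on $\mathcal L$.

\subsubsection{Command generation}
Set the nominal speed $\delta=\eta/(4\kappa_0)$ and, for $i=1,\dots,m$,
\begin{gather*}
N_i=4\nu+\lfloor\|r_i-r_{i-1}\|/\delta\rfloor,\\
\tau_0=\nu,\quad\tau_i=\tau_{i-1}+N_i+\nu,\quad N=\tau_m+\nu+1,\\
\sigma_{i,k}=\min\{1,\max\{0,(k-\tau_{i-1})/N_i\}\}.
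\end{gather*}
With $\sigma_0\equiv1$ and $\sigma_{m+1}\equiv0$, the ramps $\sigma_i$ define a nominal command and weights $\lambda_0,\dots,\lambda_m$:
\begin{equation}\label{eq:weights}
c=\sum_{i=0}^m(\sigma_i-\sigma_{i+1})r_i,\qquad\lambda_i=d_1(\sigma_i-\sigma_{i+1}).
\end{equation}
Let $W_i$ be the set of instants $k$ at which $i$ is the smallest index with $\lambda_{i,k}\ge1/2$. By Lemma~\ref{lem:weights}, these sets partition $\Z$.

A parameter $\theta\in\R^{n_x}$ accounts for the deviation of the state from $\bar x$ when the maneuver starts. Put $\phi_k=CA^k\theta$ for $k\ge0$, and $\phi_k=0$ otherwise. Put $g_k=T_{L_i}\phi_k$ for $k\in W_i$. Let $u$ be the sequence given by Lemma~\ref{lem:window}. It is linear in $\theta$, vanishes outside $[0,\tau_m]$, and satisfies
\begin{equation}\label{eq:u}
(du)_k=-g_k,\qquad k\in[\tau_0,\tau_m].
\end{equation}
The planned command $\hat v(\theta)$ is defined by $\hat v_k=v^0$ for $k<0$ and
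\begin{align}
s&=c+\one_{[0,\tau_m]}(\Phi\Delta c)+u,\label{eq:s}\\
\Delta\hat v&=\sum_{i=0}^mU_{L_i}(\one_{W_i}\Delta s).\label{eq:vhat}
\end{align}
It is affine in $\theta$. The sequence $\Delta s$ vanishes outside $[0,\tau_m+1]$ and has sum $r-v^0$. Since $U_L(1)=I$ and $\deg U_L\le\nu$,
\begin{equation}\label{eq:final}
\hat v_k(\theta)=r\quad\text{for all }k\ge N\text{ and all }\theta.
\end{equation}

\subsubsection{Safe-set generation}
With $\tau_{-1}=-\infty$ and $\tau_{m+1}=\infty$, let
\[
\mathcal T_k=\bigcap\{\mathcal C_i:\ \tau_{i-1}\le k\le\tau_i\}\subseteq\Y.
\]
For $j\in[0,N]$, let $\mathcal O_j$ be the set of pairs $(\theta,x)$ with the following property: from the state $x$, the commands $\hat v_j(\theta),\hat v_{j+1}(\theta),\dots$ produce outputs in $\mathcal T_j,\mathcal T_{j+1},\dots$, respectively.

Each $\mathcal O_j$ is a polytope, by a standard argument (cf.\ \cite{GT,OK}). The first $N-j$ steps give finitely many linear inequalities. By \eqref{eq:final}, the other conditions read $CA^tz\in[-\eta,\eta]^{n_y}$ for $t\ge0$, with $z$ affine in $(\theta,x)$. Reduction modulo the characteristic polynomial writes $A^t$ as a combination of $I,\dots,A^{n_x-1}$. The coefficients tend to zero because $A$ is Schur. Hence the conditions for large $t$ follow from those for $t<n_x$.

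\subsubsection{Reference governor}
Algorithm~\ref{alg} holds $v^0$ until the maneuver can start, and then advances one safe set per step. We call the first instant with $j_k=0$ the \emph{launch time}.

\begin{algorithm}
\caption{Command applied at time $k\ge0$.}\label{alg}
\begin{algorithmic}[1]
\Require the state $x_k$ and the stage $j_{k-1}$, with $j_{-1}=-1$.
\If{$j_{k-1}=-1$ and no $\theta$ satisfies $(\theta,x_k)\in\mathcal O_0$}
\State $j_k=-1$, $v_k=v^0$
\Else
\State $j_k=\min\{j_{k-1}+1,N\}$
\State $\theta_k=\arg\min\{\|\theta\|^2:(\theta,x_k)\in\mathcal O_{j_k}\}$
\State $v_k=\hat v_{j_k}(\theta_k)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{rem}
Line 5 is a quadratic program with $n_x$ variables, compared with $n_v$ in \cite{CK}, and its number of constraints grows linearly with $N$. Any feasible point may replace the minimizer, so after launch one may simply keep $\theta_k=\theta_{k-1}$. No MOAS of a polytope $\Y_i$ is needed. On the other hand, our safe sets depend on the corridor, while those of \cite{CK} serve all targets.
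\end{rem}

\section{Theoretical analysis}\label{sec:analysis}
\subsection{Properties of transversal gates}
We first show that transversality reduces to linear programming and a rank test, and that it yields slices.
\begin{lem}\label{lem:trans}
For a non-empty polytope $\mathcal P$, the following are equivalent:
(a) $\mathcal P$ is transversal;
(b) $\E\cap\ri\mathcal P\ne\emptyset$ and $\E\oplus\dir\mathcal P=\R^{n_y}$;
(c) $\mathcal P$ contains a slice.
\end{lem}
\begin{proof}
Under (a), $\mathcal P\oplus\E$ is full-dimensional and $0\in\ri(\mathcal P\oplus\E)=\ri\mathcal P\oplus\E$, which gives (b). Under (b), $\dir\mathcal P$ contains a complement $L$. A small ball of $L$, centered at a point of $\E\cap\ri\mathcal P$, is then a slice in $\mathcal P$. Under (c), $\mathcal P\oplus\E$ contains $(L\cap\eta\mathcal B)\oplus\E$, which is a neighborhood of the origin.
\end{proof}

\begin{prop}\label{prop:corridor}
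Under Assumptions~\ref{ass:sys} and~\ref{ass:path} there is a corridor with $m=n_l+2$.
\end{prop}
\begin{proof}
Let $\mathcal C_1$ and $\mathcal C_m$ be cubes in $\Y$ about $Hv^0$ and $Hr$, and let $\mathcal C_{i+1}=\Y_{l_i}$ for $i=1,\dots,n_l$. Lemma~\ref{lem:trans} gives slices $S_2,\dots,S_{m-2}$ in the gates, and a slice $S\subseteq\Y_{l_1}$. For small $t>0$, the slice $S_1=\{(1-t)Hv^0\}\oplus tS$ lies in $\mathcal C_1$. It also lies in $\Y_{l_1}$, by convexity. The slice $S_{m-1}$ is obtained in the same way. Take any slices $S_0\subseteq\mathcal C_1$ and $S_m\subseteq\mathcal C_m$ centered at $Hv^0$ and $Hr$. Finally, shrink all slices to a common radius $\eta$ smaller than the half-widths of $\mathcal C_1$ and $\mathcal C_m$.
\end{proof}

The next result shows that Assumption~\ref{ass:path} includes the setting of \cite{CK}, as well as paths of interior equilibria.
\begin{prop}\label{prop:cover}
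Let Assumption~\ref{ass:sys} hold and let $v^0,r$ be strictly admissible.
(i) Under (F), they are joined by a transversal index path.
(ii) If $Hv^0$ and $Hr$ are joined by a curve in $\E\cap\inte\Y$, the same holds after finitely many cubes contained in $\Y$ are added to the collection.
\end{prop}
\begin{proof}
(i) Each $\Y_i$ is transversal because its interior meets $\E$. A non-empty gate $\Gamma=\Y_i\cap\Y_j$ spans a supporting hyperplane of $\Y_i$. The subspace $\E$ has a point in $\ri\Gamma$, and a point in $\inte\Y_i$, which is off that hyperplane. Hence $\E\oplus\dir\Gamma=\R^{n_y}$, and $\Gamma$ is transversal by Lemma~\ref{lem:trans}. Connectedness of the graph gives the path.

(ii) Cover the curve by the interiors of finitely many cubes in $\Y$. Since the curve is connected, its ends are linked by a chain of these cubes in which consecutive interiors share a point of the curve. That point lies in $\E$, so each gate of the chain is transversal.
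\end{proof}

\subsection{Properties of the proposed reference governor}
Three lemmas justify the definitions of Section~\ref{sec:RG}. In the first, it matters that the same $d$ serves every complement.
\begin{lem}\label{lem:filters}
If $A$ is Schur and $\mathcal L$ is a finite set of complements, then polynomials satisfying (P1) and (P2) exist.
\end{lem}
\begin{proof}
Let $M_L=I+T_L(G-H)$. Since $M_L(1)=I$, this rational matrix is invertible, and neither $M_L^{-1}$ nor $GM_L^{-1}$ has a pole at $q=1$. Let $d^*$ be a real common denominator of all their entries, over all $L\in\mathcal L$, with $d^*(1)\ne0$.

Let $d_0$ be the factor of $d^*$ that carries the roots off the unit circle. The other roots are of the form $e^{\pm\mathrm i\vartheta}$ with $\vartheta\in(0,\pi]$. For each such $\vartheta$, let $n$ be the least integer with $n\vartheta\ge\pi/2$. Then $\cos(n\vartheta)\le0$, so
\[
1-2\cos(n\vartheta)q^n+q^{2n}
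\]
has non-negative coefficients, and it vanishes at $e^{\pm\mathrm i\vartheta}$. Let $d_1$ be the product of these polynomials, repeated according to multiplicity. Scale $d_0$ and $d_1$ to equal one at $q=1$. Then (P1) holds and $d^*$ divides $d$.

Set $U_L=dM_L^{-1}$. Both $U_L$ and $GU_L$ are polynomial, and $U_L(1)=I$. From $HT_L=\Pi_L$ we get $G=HM_L+(I-\Pi_L)(G-H)$, and therefore
\[
GU_L-dH=(I-\Pi_L)(G-H)U_L.
\]
The left side is polynomial. The right side vanishes at $q=1$ and has its columns in $L$. Division by $1-q$ gives $E_L$.
\end{proof}

\begin{lem}\label{lem:weights}
The weights \eqref{eq:weights} are non-negative, sum to one, and satisfy $\|\Delta\lambda_i\|_\infty\le1/(4\nu)$. For $i=1,\dots,m$, only $\lambda_{i-1}$ and $\lambda_i$ can be non-zero on $[\tau_{i-1},\tau_i]$. Also, $\lambda_{i,\tau_i}=1$, $\lambda_{0,k}=1$ for $k\le\tau_0$, and $\lambda_{m,k}=1$ for $k\ge\tau_m$. Finally, $\|\Delta c\|_\infty\le\delta$.
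\end{lem}
\begin{proof}
By (P1), $d_1$ averages a sequence over the current instant and at most $\nu$ preceding ones. So for $1\le i\le m$, the sequence $d_1\sigma_i$ is non-decreasing, equals zero for $k\le\tau_{i-1}$, and equals one for $k\ge\tau_i$. Its increments are at most $1/N_i\le1/(4\nu)$. The claims on $\lambda_i=d_1\sigma_i-d_1\sigma_{i+1}$ follow. The ramps vary at disjoint instants and $N_i\ge\|r_i-r_{i-1}\|/\delta$, which gives the last claim.
\end{proof}

\begin{lem}\label{lem:window}
Let $a$ be the leading coefficient of $d$. There is a linear map $g\mapsto u$ such that $u$ vanishes outside $[0,\tau_m]$, satisfies \eqref{eq:u}, and obeys $\|u\|_\infty\le|a|^{-1}N^\nu\|g\|_\infty$.
\end{lem}
\begin{proof}
Consider $((q-\zeta)z)_k=f_k$ for $k\in[t,\tau_m]$, where $\zeta\in\mathbb C$, $t\ge1$, and $z$ is sought on $[t-1,\tau_m]$. If $|\zeta|\ge1$, set $z_{t-1}=0$ and $z_k=(z_{k-1}-f_k)/\zeta$. If $|\zeta|<1$, set $z_{\tau_m}=0$ and $z_{k-1}=\zeta z_k+f_k$. In both cases $z$ is linear in $f$ and $\max_k\|z_k\|\le N\max_k\|f_k\|$.

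Start from $f=-g/a$ on $[\nu,\tau_m]$ and apply this step once for each root of $d$. Each of the at most $\nu$ steps extends the interval by one instant to the left. Take the real part of the result and extend it by zero.
\end{proof}

We can now show that the maneuver can start from every state near $\bar x$. Define
\[
\kappa_1=\Big(1+\sup_{k\ge0}\|CA^k\|\Big)\Big(1+|a|^{-1}\max_{L\in\mathcal L}\|T_L\|\Big).
\]
\begin{prop}\label{prop:launch}
Let Assumption~\ref{ass:sys} hold and let a corridor be given. If $\|\theta\|\le\delta/(\kappa_1N^\nu)$, then $(\theta,\bar x+\theta)\in\mathcal O_0$.
\end{prop}
\begin{proof}
The bound on $\theta$ and Lemma~\ref{lem:window} give $\|\phi\|_\infty\le\delta$ and $\|u\|_\infty\le\delta$. Hence $\|s-c\|_\infty\le\mu\delta$ and
\begin{equation}\label{eq:ds}
\|\Delta s\|_\infty\le\delta+2\mu\delta\le3\mu\delta.
\end{equation}

\emph{Step 1: a formula for the output.} By \eqref{eq:key} and \eqref{eq:vhat}, the two sides of
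\[
G\hat v=Hds+\sum_{i=0}^mE_{L_i}(\one_{W_i}\Delta s)
\]
have the same increments. Both equal $Hv^0$ for $k<0$, so they are equal. For $k\ge0$, $G\hat v$ is the output from the state $\bar x$. The output from $\bar x+\theta$ is therefore $y=G\hat v+\phi$.

On $W_i$ we have $\phi=Hg+(I-\Pi_{L_i})\phi$. Also, $d_1c=\sum_i\lambda_ir_i$. It follows that
\begin{equation}\label{eq:y}
y_k=\sum_{i=0}^m(\lambda_{i,k}Hr_i+e_{i,k})+\xi_k,
\end{equation}
where
\begin{align*}
e_i&=E_{L_i}(\one_{W_i}\Delta s)+\one_{W_i}(I-\Pi_{L_i})\phi,\\
\xi&=H(ds-d_1c+g).
\end{align*}

\emph{Step 2: the terms $e_i$.} By (P2), $e_{i,k}\in L_i$. By \eqref{eq:ds}, $\|e_{i,k}\|\le\kappa_0\delta=\eta/4$. If $e_{i,k}\ne0$, then $k-t\in W_i$ for some $t\in[0,\nu]$, and Lemma~\ref{lem:weights} gives $\lambda_{i,k}\ge1/2-\nu/(4\nu)=1/4$. In all cases, then, $\|e_{i,k}\|\le\lambda_{i,k}\eta$, so
\begin{equation}\label{eq:inS}
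\lambda_{i,k}Hr_i+e_{i,k}\in\lambda_{i,k}S_i.
\end{equation}

\emph{Step 3: the term $\xi$.} The definition of $\Phi$ gives $d(c+\Phi\Delta c)=dc+d_1(1-d_0)c=d_1c$. By \eqref{eq:s},
\[
ds-d_1c=d\big(u-\one_{\Z\setminus[0,\tau_m]}(\Phi\Delta c)\big).
\]
For $k\in[\tau_0,\tau_m]=[\nu,\tau_m]$, the filter $d$ uses only instants in $[0,\tau_m]$. The right side is then $(du)_k=-g_k$, so $\xi_k=0$. For every other $k$,
\[
\|\xi_k\|\le\Big(\mu\|H\||d|_1+\max_{L\in\mathcal L}\|\Pi_L\|\Big)\delta\le\eta/4.
\]

\emph{Step 4: the constraints.} Let $k\in[\tau_{i-1},\tau_i]$ with $1\le i\le m$. By \eqref{eq:y}, \eqref{eq:inS} and Lemma~\ref{lem:weights}, $y_k$ is a convex combination of a point of $S_{i-1}$ and a point of $S_i$. By \eqref{eq:slice}, $y_k\in\mathcal C_i$. For $0\le k\le\tau_0$ we have $y_k=Hv^0+e_{0,k}+\xi_k$, which is within $\eta/2$ of $Hv^0$ and so lies in $\mathcal C_0$. In the same way, $y_k\in\mathcal C_{m+1}$ for $k\ge\tau_m$. Thus $y_k\in\mathcal T_k$ for all $k\ge0$.
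\end{proof}

Our main result follows.
\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:sys} and~\ref{ass:path} hold. Then a corridor exists. For any corridor, Algorithm~\ref{alg} is well defined at every instant, and the closed loop has the following properties.
\begin{itemize}
\item[(i)] $y_k\in\Y$ for all $k\ge0$.
\item[(ii)] $v_k=r$ for all $k\ge k^\star$, where
\begin{equation}\label{eq:time}
k^\star\le\kappa\left(m+\frac{\Lambda}{\eta}+\log\Big(1+\frac{\|x_0-\bar x\|}{\eta}\Big)\right)
\end{equation}
and $\kappa$ depends only on $(A,B,C,D)$ and $\mathcal L$.
\item[(iii)] From the launch time on, the segment from $y_k$ to $y_{k+1}$ lies in $\Y$. The launch time is zero if $x_0=\bar x$.
\end{itemize}
\end{thm}
\begin{proof}
A corridor exists by Proposition~\ref{prop:corridor}. Before launch the command is $v^0$, so $y_k\in\Y$ because $(v^0,x_0)\in\mathcal O(\Y)$. During this phase,
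\[
\|x_k-\bar x\|\le\beta\alpha^k\|x_0-\bar x\|,
\]
where $\beta\ge1$ and $\alpha\in(0,1)$ depend only on $A$. By Proposition~\ref{prop:launch}, launch occurs no later than the first $k$ at which the right side is at most $\eta/(4\kappa_0\kappa_1N^\nu)$. The launch time $k_0$ is thus zero if $x_0=\bar x$. In general,
\begin{equation}\label{eq:k0}
k_0\le1+\frac{\log\big(1+4\beta\kappa_0\kappa_1N^\nu\|x_0-\bar x\|/\eta\big)}{\log(1/\alpha)}.
\end{equation}

Suppose $(\theta,x)\in\mathcal O_j$. By the definition of the safe sets,
\[
(\theta,Ax+B\hat v_j(\theta))\in\mathcal O_{\min\{j+1,N\}}.
\]
For $j=N$ this uses that $\hat v_k$ and $\mathcal T_k$ are constant for $k\ge N$. So $\theta_k$ is feasible in Line 5 at time $k+1$. The feasible set is a non-empty polytope, and the minimizer exists. By induction, $y_k\in\mathcal T_{j_k}\subseteq\Y$ for all $k\ge k_0$, which proves (i). The sets $\mathcal T_{j_k}$ and $\mathcal T_{j_{k+1}}$ lie in a common convex set $\mathcal C_i$, which proves (iii).

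By \eqref{eq:final}, $v_k=r$ for $k\ge k^\star\triangleq k_0+N$. Moreover,
\[
N\le2\nu+1+5\nu m+\Lambda/\delta\le8\nu m+4\kappa_0\Lambda/\eta.
\]
The numerator in \eqref{eq:k0} is at most
\[
\log(1+4\beta\kappa_0\kappa_1)+\nu N+\log(1+\|x_0-\bar x\|/\eta).
\]
Since $m\ge1$, these bounds give \eqref{eq:time}.
\end{proof}

\begin{rem}
The theorem uses the exact model, as does \cite{CK}. It makes no claim of robustness, and a passage of zero width leaves no room for model error. The constant $\kappa$ may be large, for example when $d_0$ has a root close to the unit circle.
\end{rem}

\subsection{Necessity of transversality}
Condition (F) and transversality both depend on the system only through $H$. For a pair of polytopes, no weaker condition of this kind is sufficient. We leave aside the case $\E=\R^{n_y}$, in which every non-empty gate is transversal.

\begin{thm}\label{thm:pair}
Let $H$ have range $\E\ne\R^{n_y}$. Let $\Y=\Y_1\cup\Y_2$, where $\Y_1,\Y_2$ are bounded polytopes with $Hv^0\in\inte\Y_1$ and $Hr\in\inte\Y_2$. The following are equivalent.
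\begin{itemize}
\item[(a)] The gate $\Y_1\cap\Y_2$ is transversal.
\item[(b)] For every system \eqref{eq:sys} with $A$ Schur, static gain $H$ and $x_0=\bar x$, some command sequence converges to $r$ and satisfies \eqref{eq:cstr}.
\end{itemize}
If (a) fails, then (b) fails for a controllable and observable system with $n_x=1$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b). Suppose that $\Gamma=\Y_1\cap\Y_2$ is not transversal. We first find a row vector $\psi\ne0$ and an affine function $f(y)=f_1y-f_0$ such that
\begin{equation}\label{eq:sep}
\psi H=0,\quad f\le0\text{ on }\Y_1,\quad f(y)\ge\psi y\text{ on }\Y_2.
\end{equation}

If $\Gamma=\emptyset$, separate the polytopes so that $f\le0$ on $\Y_1$ and $f\ge1$ on $\Y_2$. Any sufficiently small $\psi\ne0$ with $\psi H=0$ will then do.

If $\Gamma\ne\emptyset$, the origin is not interior to the convex set $\Gamma\oplus\E$. So some $\psi\ne0$ is non-positive on this set, that is, $\psi H=0$ and $\psi y\le0$ on $\Gamma$. Write $\Y_i=\{y:P_iy\le b_i\}$. By linear programming duality there are row vectors $\alpha_1,\alpha_2\ge0$ with
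\[
\psi=\alpha_1P_1+\alpha_2P_2,\qquad\alpha_1b_1+\alpha_2b_2\le0.
\]
Let $f(y)=\alpha_1(P_1y-b_1)$. Then $f\le0$ on $\Y_1$. On $\Y_2$ we have $\psi y-f(y)=\alpha_2P_2y+\alpha_1b_1\le0$. This proves \eqref{eq:sep}.

Next, $f(Hr)>0$. Otherwise the affine function $f(y)-\psi y$, which is non-negative on $\Y_2$, would vanish at the interior point $Hr$, and hence everywhere. Then $\psi y\le0$ on $\Y_1$, with equality at the interior point $Hv^0$, which contradicts $\psi\ne0$.

Since $f(Hv^0)\le0<f(Hr)$, we have $f_1H\ne0$. So $f_1$ and $\psi$ are linearly independent, and some vector $p$ satisfies $\psi p=1$ and $f_1p=0$. Consider the system
\[
x_{k+1}=f_1Hv_k,\qquad y_k=Hv_k+2p\,(f_1Hv_k-x_k).
\]
It has $A=0$ and static gain $H$, and it is controllable and observable. With $z_k=x_k-f_0$,
\[
f(y_k)=f(Hv_k)=z_{k+1},\qquad\psi y_k=2(z_{k+1}-z_k),
\]
and $z_0=f(Hv^0)\le0$. Suppose that \eqref{eq:cstr} holds and $z_k\le0$. If $y_k\in\Y_1$, then $z_{k+1}\le0$. If $y_k\in\Y_2$, then $z_{k+1}\ge2(z_{k+1}-z_k)$, so $z_{k+1}\le2z_k\le0$. By induction $f(Hv_k)\le0$ for all $k$, and $v_k$ cannot converge to $r$.
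\end{proof}

The second converse concerns a fixed system and any number of polytopes. We say that the collection is in \emph{general position} if every set $\Y_i\cap\Y_j$ that meets $\E$, with $i=j$ allowed, is transversal.

Every collection is in general position after a common translation by any vector $b$ outside a finite union of hyperplanes. Indeed, $\mathcal P\oplus\{b\}$ meets $\E$ without being transversal only if $-b$ is on the boundary of the polytope $\mathcal P\oplus\E$. A common translation does not change the dimensions of the gates.

\begin{thm}\label{thm:generic}
Let Assumption~\ref{ass:sys} hold with bounded polytopes in general position. Let $v^0,r$ be strictly admissible, and let $x_0=\bar x$ and $v_{-1}=v^0$. The following are equivalent.
\begin{itemize}
\item[(a)] A transversal index path joins $v^0$ to $r$.
\item[(b)] For every $\rho>0$, some command sequence with $\|v_k-v_{k-1}\|\le\rho$ for all $k\ge0$ satisfies \eqref{eq:cstr} and is eventually equal to $r$.
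\item[(c)] $Hv^0$ and $Hr$ lie in the same connected component of $\Y\cap\E$.
\end{itemize}
\end{thm}
\begin{proof}
Assume (a) and take a corridor. The sequence $\hat v(0)$ is safe by Proposition~\ref{prop:launch} and ends at $r$ by \eqref{eq:final}. From \eqref{eq:vhat} and \eqref{eq:ds},
\[
\|\Delta\hat v\|_\infty\le3\mu\delta\sum_{L\in\mathcal L}|U_L|_1.
\]
The margin $\eta$, and with it $\delta$, can be reduced at will without changing the filters. This gives (b).

Suppose (c) fails. The set $\Y\cap\E$ has finitely many components, all compact. Let $\mathcal F$ be the component of $Hv^0$, and let $4\gamma>0$ be its distance to the others. By compactness, there is $\epsilon>0$ such that every point of $\E$ within $\epsilon$ of $\Y$ is within $\gamma$ of $\Y\cap\E$. Write $G-H=(1-q)G_1$, where $|G_1|_1<\infty$. Choose $\rho$ with $|G_1|_1\rho\le\epsilon$ and $\|H\|\rho\le\gamma$.

A sequence as in (b) satisfies $\|y_k-Hv_k\|\le\epsilon$. So $Hv_k$ stays within $\gamma$ of $\Y\cap\E$, and it moves by at most $\gamma$ per step. By induction it stays within $\gamma$ of $\mathcal F$ and never equals $Hr$. Thus (b) implies (c).

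Finally, assume (c). The sets $\Y_i\cap\E$ are closed and finite in number, so $Hv^0$ and $Hr$ are linked by a chain of them in which consecutive sets intersect. By general position, the indices of this chain form a transversal index path.
\end{proof}
For three or more polytopes that are not in general position, we claim only sufficiency.

\subsection{Width-independent convergence for position constraints}
Let the output be $y=(p,z)$. Here $p\in\R^{n_v}$ is a position that equals the command at steady state, and $z$, which may be absent, collects quantities such as velocities and inputs. Suppose that
\begin{equation}\label{eq:geo}
H=\begin{bmatrix}I\\H_z\end{bmatrix},\quad\Y_i=\mathcal P_i\times\mathcal Z_i,\quad H_z\mathcal P_i\oplus\eta\mathcal B\subseteq\mathcal Z_i
\end{equation}
for some $\eta>0$ and all $i$. The polytopes $\mathcal P_i$ are otherwise arbitrary. They may be line segments, or touch at single points.

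\begin{cor}\label{cor:geo}
Let Assumption~\ref{ass:sys} and \eqref{eq:geo} hold. Let $(v^0,x_0)\in\mathcal O(\Y)$, and let $\Y$ contain the cubes of half-width $\eta$ about $Hv^0$ and $Hr$. Suppose that a curve of length $\ell$ joins $v^0$ to $r$ in $\bigcup_i\mathcal P_i$. Then, for a suitable corridor, the conclusions of Theorem~\ref{thm:main} hold with
\[
k^\star\le\kappa\left(n_\Y+\frac{\ell}{\eta}+\log\Big(1+\frac{\|x_0-\bar x\|}{\eta}\Big)\right),
\]
where $\kappa$ depends only on $(A,B,C,D)$.
\end{cor}
\begin{proof}
Let $\gamma:[0,1]\to\bigcup_i\mathcal P_i$ be the curve, and let $t_0=0$. If $t_{i-1}<1$, some $\mathcal P_{l_i}$ contains $\gamma(t)$ along a sequence of times decreasing strictly to $t_{i-1}$. Being closed, it contains $\gamma(t_{i-1})$. Let $t_i>t_{i-1}$ be the last time at which $\gamma$ is in $\mathcal P_{l_i}$. No index is used twice, so $t_m=1$ for some $m\le n_\Y$.

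Set $r_i=\gamma(t_i)$ and $L_i=\{(p,z):p=0\}$ for $i=0,\dots,m$, and $\mathcal C_i=\Y_{l_i}$ for $i=1,\dots,m$. By \eqref{eq:geo}, these data and the two cubes form a corridor with margin $\eta$ and $\Lambda\le\ell$. Assumption~\ref{ass:path} holds by Lemma~\ref{lem:trans}. The set $\mathcal L$ consists of one fixed subspace, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

\section{Example: two rooms joined by a narrow passage}\label{sec:example}
This example shows that Theorem~\ref{thm:main} and Corollary~\ref{cor:geo} cannot be obtained by enlarging the safe sets of \cite{CK}, even to the exact MOAS of the union. Let
\[
A=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B=I-A,\quad C=I,\quad D=0,
\]
so that $H=I$. For $w\in[0,1]$, let
\begin{gather*}
\Y_1=[-22,-20]\times[-1,1],\quad\Y_3=[20,22]\times[-1,1],\\
\Y_2=[-20,20]\times[-w,w].
\end{gather*}
Take $x_0=v^0=(-21,0)$ and $r=(21,0)$. Condition (F) holds whenever $w>0$.

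\begin{prop}\label{prop:slow}
For a suitable corridor, Algorithm~\ref{alg} reaches $v_k=r$ within a number of steps that is bounded uniformly over $w\in[0,1]$. A command sequence with $(v_k,x_k)\in\mathcal O(\Y)$ for all $k$ needs at least $3/w$ steps to reach $r$ if $w>0$, and never reaches it if $w=0$.
\end{prop}
\begin{proof}
The first claim is Corollary~\ref{cor:geo} with $\eta=1$ and $\ell=42$.

Let $(v,x)\in\mathcal O(\Y)$ and $e=x-v$. Holding $v$ produces the outputs $v+A^te$, which converge to $v$. Suppose that their second components are bounded by $h$ in absolute value. Then $|v_{(2)}|\le h$, and the instants $t=0,1$ give $|e_{(2)}|\le2h$ and $|e_{(1)}|\le4h$. Hence $\|e\|\le2\sqrt5\,h$, and the next step of the state has length $\|(A-I)e\|=\frac{\sqrt5}{2}\|e\|\le5h$.

We may always take $h=1$. So $\|e\|<5$, every step has length at most $5$, and all the held outputs are at distance less than $10$ from $x$. If $|x_{(1)}|\le10$, they therefore lie in $\Y_2$. We may then take $h=w$, and the step has length at most $5w$.

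When $v_k=r$, the first component of $x_k$ exceeds $10$. Consider the first instant at which it exceeds $10$, and the last earlier instant at which it is below $-10$. One step after the latter, it is still below $-5$. It must then gain more than $15$ through steps of length at most $5w$.
\end{proof}

\section{Conclusion}
For stable, disturbance-free linear systems, a path of transversal gates suffices for safe finite-time convergence between strictly admissible commands, starting from a pair in the MOAS of the union. This extends the guarantees of \cite{CK} to overlapping, flat and barely touching polytopes, and adds a bound on the convergence time. The condition is exact in the two settings of Theorems~\ref{thm:pair} and~\ref{thm:generic}. Which non-transversal gates a particular system can cross depends on more than its static gain, and is not settled here.

\end{document}
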